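# Exact optimal designs for correlated observations: an equivalence theorem and approximations of arbitrary order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint choice of a linear unbiased estimator and an $n$-point design in multi-parameter regression with correlated errors. For Markovian errors, Dette, Konstantinou and Zhigljavsky obtained both by discretizing the best linear unbiased estimator (BLUE) of the continuous time model. We show that their procedure in general misses the exact $n$-point optimum by a term of precise order $n^{-4}$. We then construct estimators and designs which miss it by at most $(c/n)^{6+4j}$ after $j=0,1,2,\dots$ correction steps. The Markov property is not needed.

The construction rests on a hidden convexity of the discrete design problem. Under smoothness and non-degeneracy conditions, and for every sufficiently large $n$, the exact optimal design is unique and is characterized by an equivalence theorem of Kiefer–Wolfowitz type. It also has a complete asymptotic expansion in powers of $(n-1)^{-2}$.

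## 1 Introduction

For correlated observations the information matrix is not a sum of contributions from individual design points, and the convex theory of Kiefer and Wolfowitz (1960) does not apply. Exact optimal designs are known in special models [see, for example, Dette, Kunert and Pepelyshev (2008) and, for prediction, Dette and Solinus (2026)]. General results mostly concern the leading term of the loss against continuous observation, which is minimized by the quantiles of a certain density [see Sacks and Ylvisaker (1966, 1968), Wahba (1971) and Ritter (1996)].

Eubank, Smith and Smith (1981, 1982), building on Barrow et al. (1978), proved uniqueness or eventual uniqueness of the exact optimal design for a single parameter and errors of (integrated) Brownian type. Pázman, Hainy and Müller (2022) gave an equivalence theorem for a convex relaxation, which bounds the performance of exact designs.

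Dette, Konstantinou and Zhigljavsky (2017), abbreviated DKZ, write the continuous time BLUE for a triangular kernel as a stochastic integral. Their Theorem 3.2 (in the numbering of the arXiv version) gives the Loewner-optimal weights within a class of discretizations of this integral. The design points are then found by a heuristic search, and closeness to the exact optimum is demonstrated numerically. Dette, Pepelyshev and Zhigljavsky (2019) determined the continuous time BLUE for further kernels, including differentiable errors with observed derivatives.

This paper improves the result of DKZ in three respects. First, our estimators and designs are compared with all linear unbiased estimators and all designs, and they attain the optimum up to any prescribed power of $1/n$. Secondly, we prove uniqueness, an equivalence theorem and a complete expansion for the exact optimal design, for any number of parameters and nonlinear criteria. Thirdly, the errors may be non-Markovian or differentiable. In return we assume more smoothness than DKZ, a non-degeneracy condition, and $n\ge n_0$, where $n_0$ is not computed.

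Section 2 relates the continuous and discrete models. Section 3 contains the main results, and Section 4 compares them with DKZ. Section 5 shows that uniqueness can fail in a degenerate model. The lemmas are proved in the Appendix. Our change of variables and the expansion in even powers are inspired by the theory of convex billiards [see Lazutkin (1973) and Marvizi and Melrose (1982)].

## 2 Continuous time estimation and the loss due to sampling

Consider the model
$$Y_s=\theta^Tf(s)+\varepsilon_s,\qquad s\in[a,b],$$
where $f=(f_1,\dots,f_m)^T$ has linearly independent smooth components and $\varepsilon$ is centered with covariance kernel $K$. Smooth means $C^\infty$. A kernel is *piecewise smooth* if its restrictions to $\{s<s'\}$ and $\{s>s'\}$ both extend smoothly to $[a,b]^2$.

**Assumption 2.1.** For some $k\ge1$ the kernel $K$ is piecewise smooth and belongs to $C^{2k-2}([a,b]^2)$, and
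$$\alpha(s)=\partial_1^k\partial_2^{k-1}K(s-,s)-\partial_1^k\partial_2^{k-1}K(s+,s)>0\quad\text{on }[a,b].$$
No non-trivial combination $\sum_{j<k}(\lambda_j\varepsilon_a^{(j)}+\mu_j\varepsilon_b^{(j)})+\int\zeta(s)\varepsilon_s\,ds$ with smooth $\zeta$ has variance zero.

The case $k=1$ includes the triangular kernels $K(s,s')=u(s)v(s')$, $s\le s'$, with smooth positive $u,v$ and $(u/v)'>0$. Every stationary process with a non-zero rational spectral density satisfies the assumption for some $k$. Adding a smooth covariance kernel preserves it.

A design is a vector $t=(t_0<\dots<t_N)$ of $n=N+1$ points in $[a,b]$. At each point we observe $Y,\dots,Y^{(k-1)}$, so **for $k=1$ only the values $Y_{t_i}$ are observed**. The cells $I_i=(t_{i-1},t_i)$ have lengths $h_i$, and the mesh is $h=\max\{t_0-a,h_1,\dots,h_N,b-t_N\}$. Dividing $Y$ by $\sqrt\alpha$ does not change the design problem, so we take $\alpha\equiv1$. Constants $c$ may change from line to line and do not depend on $n$ or the design.

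Let $\mathcal E=\mathbb R^k\times L^2[a,b]$. The map $\iota r=((r^{(j)}(a))_{j<k},r^{(k)})$ is an isomorphism from the Sobolev space $H^k$ onto $\mathcal E$. For $e=(e_0,e_1)\in\mathcal E$ put
$$Y[e]=\sum_{j<k}e_{0j}Y_a^{(j)}+\int_a^be_1\,dY^{(k-1)}.$$
Then $\mathbb E\,Y[e]=\langle e,\iota f^T\rangle\theta$ and $\operatorname{Cov}(Y[e],Y[e'])=\langle e,\Gamma e'\rangle$ for an operator $\Gamma$. Operators act componentwise on vectors.

**Lemma 2.1.** *The operator $\Gamma$ is bounded and has a bounded inverse of the form*
$$\Gamma^{-1}(\rho,u)=(Q\rho+\ell^*u,\ \ell\rho+u+Wu).$$
*Here $Q$ is a matrix, $\ell$ is a row of $k$ smooth functions, and $W$ is an integral operator with a symmetric, continuous, piecewise smooth kernel.*

Put $e^*=\Gamma^{-1}\iota f=(w,g)$ and $C=\langle e^*,\iota f^T\rangle$. Then $g$ is smooth and $C$ is positive definite. The continuous time BLUE is $C^{-1}Y[e^*]$, because this estimator is unbiased and uncorrelated with every linear unbiased estimator of zero [see Parzen (1961)]. For Brownian motion with $a>0$ we have $W=0$, $\ell=0$, $w=f(a)/a$ and $g=f'$, which is Theorem 2.1 of DKZ.

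By Taylor's formula, $Y^{(j)}_{t_i}=Y[e]$ for
$$e_{0l}=\frac{(t_i-a)^{l-j}}{(l-j)!}1_{\{l\ge j\}},\qquad e_1(s)=\frac{(t_i-s)^{k-1-j}}{(k-1-j)!}1_{\{s<t_i\}}.\tag{2.1}$$
Let $\mathcal E_t$ be the span of these elements. Thus $\iota r\perp\mathcal E_t$ if and only if $r,\dots,r^{(k-1)}$ vanish at all design points.

Let $e_t=(w^t,g^t)$ be the projection of $e^*$ onto $\mathcal E_t$ in the inner product $\langle\cdot,\Gamma\cdot\rangle$. The information matrix of the design is
$$C(t)=\langle e_t,\Gamma e_t^T\rangle=\langle e_t,\iota f^T\rangle.$$
If it is non-singular, the weighted least squares estimator is $C(t)^{-1}Y[e_t]$. Define
$$D(t)=C-C(t),\qquad(\rho,u)=\Gamma(e^*-e_t).$$
By Lemma 2.1,
$$\psi:=g-Wu-\ell\rho=u+g^t.\tag{2.2}$$
Finally, let $\Pi$ subtract from a function, on each cell, its $L^2$-projection onto the polynomials of degree less than $k$.

**Lemma 2.2.**

*(a) For $\beta\in\mathbb R^m$,*
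$$\beta^TD(t)\beta=\max_{y\perp\mathcal E_t}\{2\langle\beta^Te^*,y\rangle-\langle y,\Gamma^{-1}y\rangle\},$$
*and the maximum is attained at $y=\beta^T(\rho,u)$.*

*(b) If $a<t_i<b$, then $\partial D/\partial t_i=u(t_i-)u(t_i-)^T-u(t_i+)u(t_i+)^T$.*

*(c) If $t_0=a$ and $t_N=b$, then $\rho=0$ and*
$$u=\Pi(g-Wu),\qquad D(t)=\int_a^b gu^T,\qquad e_t=\big(w-\ell^*u,\ (I-\Pi)(g-Wu)\big).$$

## 3 Estimators and exact optimal designs for finite samples

### 3.1 Weights for a given design

Let $t_0=a$ and $t_N=b$. Put $u_0=\Pi g$ and $u_{j+1}=\Pi(g-Wu_j)$, and define
$$e^{(j)}=\big(w-\ell^*u_j,\ (I-\Pi)(g-Wu_j)\big),\qquad\hat\theta_j=\langle e^{(j)},\iota f^T\rangle^{-1}Y[e^{(j)}].\tag{3.1}$$
The integrand is piecewise polynomial of degree less than $k$, so $\hat\theta_j$ uses only the available observations. For $k=1$ it combines $Y_a$ and the increments of $Y$, as in DKZ. Once $\Gamma^{-1}$ is known, only an $m\times m$ matrix has to be inverted.

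**Lemma 3.1.** *There are $c,h_*>0$ such that, for $h\le h_*$ and all $j\ge0$, the estimator $\hat\theta_j$ is well defined and unbiased, and in the Loewner ordering*
$$0\le\operatorname{Var}(\hat\theta_j)-C(t)^{-1}\le(ch)^{2k+4+4j}I.$$

### 3.2 The exact optimal design

A design is *optimal* if it minimizes $\Phi(C(t))$ among all $n$-point designs, and $\Phi_n^*$ denotes the minimum. Write $G(X)=-\nabla\Phi(X)$, $G=G(C)$ and $|y|_A^2=y^TAy$. Put
$$\varphi=g^{(k)},\qquad z_a=w_{k-1}-g(a),\qquad z_b=g(b).$$
After integration by parts, $(-1)^k\varphi$ is the density of $Y[e^*]$, and $z_a,z_b$ are its weights on $Y_a^{(k-1)},Y_b^{(k-1)}$.

**Assumption 3.1.** The criterion $\Phi$ maps the non-negative definite matrices to $(-\infty,\infty]$. It is convex, lower semicontinuous, Loewner non-increasing, and finite and smooth near $C$. Moreover, $|z_a|_G>0$, $|z_b|_G>0$ and $|\varphi|_G>0$ on $[a,b]$.

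For the $A$- and $D$-criteria this only requires that the vectors $z_a$, $z_b$ and $\varphi(s)$ are non-zero. Assumptions 2.1 and 3.1 are in force for the rest of this section. By the Gauss–Markov theorem, $\Phi_n^*$ is a lower bound for $\Phi(\operatorname{Var}(\hat\theta)^{-1})$ over all linear unbiased estimators and all $n$-point designs.

Call $t$ *$A$-stationary* if $|u(t_i-)|_A^2=|u(t_i+)|_A^2$ at every $t_i\in(a,b)$. Call it *stationary* if this holds for $A=G(C(t))$.

**Lemma 3.2.**

*(a) We have $D(t)=O(h)$. Along any sequence of designs, $\operatorname{tr}(GD(t))\to0$ implies $h\to0$.*

*(b) There are $\eta_1,c>0$ such that, if $|A-G|\le\eta_1$, every $A$-stationary design with $h\le\eta_1$ satisfies $t_0=a$, $t_N=b$ and $\max h_i\le c\min h_i$.*

*(c) Every lower semicontinuous non-increasing criterion has an optimal $n$-point design.*

Let $T:[0,1]\to[a,b]$ be the quantile function of the Sacks–Ylvisaker density $p\propto|\varphi|_G^{2/(2k+1)}$. Put
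$$\delta=\frac1N,\qquad\kappa=\frac{(k!)^2}{(2k)!(2k+1)!}\Big(\int_a^b|\varphi|_G^{2/(2k+1)}\Big)^{2k+1}.$$
We parametrize designs by $t_i(x)=T(x_i)$, write $J(x)=\Phi(C(t(x)))$, and work on the convex sets
$$\mathcal X_\Lambda=\{x:\ x_0=0,\ x_N=1,\ \delta/\Lambda\le\Delta x_i\le\Lambda\delta\},\qquad\Delta x_i=x_i-x_{i-1}.$$
Directions $v$ satisfy $v_0=v_N=0$ and carry the norm $\|v\|^2=\delta^{-1}\sum(\Delta v_i)^2$. Note that
$$\max|v_i|\le\|v\|,\qquad\max|\Delta v_i|\le\delta^{1/2}\|v\|.\tag{3.2}$$
The dual norm is $\|\cdot\|_*$. We write $F=O_2(\delta^l)$ if $|F|\le c\delta^l$, $\|F'\|_*\le c\delta^l$ and $|F''[v,v]|\le c\delta^l\|v\|^2$, uniformly on $\mathcal X_\Lambda$ for large $N$.

**Lemma 3.3.** *For fixed $\Lambda$ we have $D(t(x))=O_2(\delta^{2k})$ and*
$$\operatorname{tr}\{GD(t(x))\}=\kappa\sum_{i=1}^N(\Delta x_i)^{2k+1}+O_2(\delta^{2k+2}).$$

**Lemma 3.4.** *Let $\sigma_1,\dots,\sigma_j$ be smooth functions vanishing at $0$ and $1$, and let*
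$$x_i^{[j]}=i\delta+\sum_{l=1}^j\delta^{2l}\sigma_l(i\delta).$$
*Then $J(x^{[j]})$ has a complete asymptotic expansion in even powers of $\delta$. Uniformly in $0<i<N$, the derivative $\partial_iJ(x^{[j]})$ has a complete expansion $\sum_{l\text{ odd}}\delta^lE_l(i\delta)$ with smooth $E_l$.*

**Theorem 3.1.** *There are $n_0$ and $\eta>0$ such that the following holds for $n\ge n_0$.*

*(a) The optimal design $t^*$ is unique and contains $a$ and $b$. It is the only stationary $n$-point design with $\Phi(C(t))\le\Phi(C)+\eta$.*

*(b) An $n$-point design $t$ is optimal if and only if $\Phi$ is differentiable at $C(t)$ and*
$$\operatorname{tr}\{G(C(t))C(t')\}\le\operatorname{tr}\{G(C(t))C(t)\}\quad\text{for all $n$-point designs }t'.\tag{3.3}$$
*In that case equality holds only for $t'=t$.*

*(c) There are smooth functions $T_l$ and constants $\kappa_l$ such that, for every fixed $j\ge0$ and uniformly in $i$,*
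$$t_i^*=T(i\delta)+\sum_{l=1}^j\delta^{2l}T_l(i\delta)+O(\delta^{2j+2}),$$
$$\Phi_n^*=\Phi(C)+\delta^{2k}\Big(\kappa+\sum_{l=1}^j\kappa_l\delta^{2l}+O(\delta^{2j+2})\Big).$$

**Proof of Theorem 3.1.** Fix $\Lambda\ge2$ so large that all designs in Lemma 3.2(b) have the form $t(x)$ with $x\in\mathcal X_\Lambda$.

The function $D\mapsto\Phi(C-D)-\Phi(C)-\operatorname{tr}(GD)$ vanishes at $0$ together with its gradient. By Lemma 3.3 and the chain rule it contributes $O_2(\delta^{4k})$ to $J$. Since $4k\ge2k+2$,
$$J(x)=\Phi(C)+\kappa\sum(\Delta x_i)^{2k+1}+O_2(\delta^{2k+2}).\tag{3.4}$$
With $\bar\kappa=2k(2k+1)\kappa$ this gives
$$J''(x)[v,v]=\bar\kappa\sum(\Delta x_i)^{2k-1}(\Delta v_i)^2+O(\delta^{2k+2})\|v\|^2.\tag{3.5}$$
Hence, on $\mathcal X_\Lambda$ and for large $n$,
$$c^{-1}\delta^{2k}\|v\|^2\le J''(x)[v,v]\le c\,\delta^{2k}\|v\|^2.\tag{3.6}$$

(a) Convexity of $\Phi$ gives $\operatorname{tr}(GD(t))\le\Phi(C(t))-\Phi(C)$. By Lemma 3.2(a) we can therefore choose $\eta$ so that $\Phi(C(t))\le\Phi(C)+\eta$ implies three things: $h\le\eta_1$, smoothness of $\Phi$ near $C(t)$, and $|G(C(t))-G|\le\eta_1$.

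By Lemmas 3.2(b) and 2.2(b), any such stationary design corresponds to a critical point of $J$ in $\mathcal X_\Lambda$. By (3.6) there is at most one. An optimal design exists by Lemma 3.2(c), and equidistant designs show that $\Phi_n^*\to\Phi(C)$. For large $n$, every optimal design thus lies below the level $\Phi(C)+\eta$ and is stationary. This proves (a). Write $t^*=t(x^*)$.

(b) Sufficiency is the gradient inequality for $\Phi$. For necessity put $A=G(C(t^*))$. Monotonicity gives $A\ge0$, and Lemma 3.3 gives $A=G+O(\delta^{2k})$.

Let $t'$ be any minimizer of $\operatorname{tr}(AD(\cdot))$, which exists by Lemma 3.2(c). It is $A$-stationary. Since $0\le D(t')\le C$,
$$\operatorname{tr}(GD(t'))\le\operatorname{tr}(AD(t^*))+c|A-G|\to0.$$
By Lemma 3.2, $t'=t(x')$ with $x'\in\mathcal X_\Lambda$ for large $n$. Lemma 3.3 shows that
$$\operatorname{tr}\{AD(t(x))\}=\kappa\sum(\Delta x_i)^{2k+1}+O_2(\delta^{2k+2}),$$
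so this function is also strictly convex on $\mathcal X_\Lambda$. Both $x'$ and $x^*$ are critical points of it. Hence $t'=t^*$, which proves (3.3) and the statement about equality.

(c) Define the tridiagonal matrix $L$ by $v^TLv=\bar\kappa\delta^{2k}\|v\|^2$. By (3.5),
$$\|(J''(x)-L)v\|_*\le c\,\delta^{2k+2}\|v\|\quad\text{if }\max_i|\Delta x_i/\delta-1|\le c_1\delta^2,\tag{3.7}$$
where $c$ depends on $c_1$. We choose the functions $\sigma_l$ of Lemma 3.4 inductively so that
$$\|J'(x^{[j]})\|_*=O(\delta^{2k+2j+2}).\tag{3.8}$$
For $j=0$ this follows from (3.4), because $\sum\Delta v_i=0$.

Suppose that (3.8) holds for $j$, and let $E_l$ be the first non-zero coefficient in Lemma 3.4, if there is one. Take $v_i=v(i\delta)$, where $v$ is smooth, vanishes at $0$ and $1$, and satisfies $\int E_lv\ne0$. Then $\|v\|$ is bounded and $J'(x^{[j]})[v]\sim\delta^{l-1}\int E_lv$. Therefore $l\ge2k+2j+3$, and
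$$\partial_iJ(x^{[j]})=\delta^{2k+2j+3}E(i\delta)+O(\delta^{2k+2j+5})$$
for some smooth $E$. Let $\sigma_{j+1}$ solve $\bar\kappa\sigma''=E$ with $\sigma(0)=\sigma(1)=0$. For $v_i=\sigma_{j+1}(i\delta)$ we have
$$(Lv)_i=-\delta^{2k+1}E(i\delta)+O(\delta^{2k+3}).$$
Applying (3.7) on the segment from $x^{[j]}$ to $x^{[j+1]}=x^{[j]}+\delta^{2j+2}v$, and using (3.2), we obtain (3.8) for $j+1$.

Now (3.6) and (3.8) give
$$\|x^{[j]}-x^*\|=O(\delta^{2j+2}),\qquad J(x^{[j]})-J(x^*)=O(\delta^{2k+4j+4}).\tag{3.9}$$
The first expansion follows from (3.2) and Taylor's formula for $T$. The second follows from Lemma 3.4 and (3.4). $\Box$

**Remark 3.1.** For the $D$-criterion, (3.3) reads $\max_{t'}\operatorname{tr}\{C(t)^{-1}C(t')\}=m$. In general, (3.3) shows that $C(t^*)$ minimizes $\Phi$ over the convex hull of all $n$-point information matrices. Thus this convex relaxation has no gap for $n\ge n_0$. If several independent trajectories are each observed at $n$ points, nothing is gained by giving them different designs.

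### 3.3 Joint choice of weights and design points

Start with $x_i^{(0)}=i\delta$ and put
$$x^{(j+1)}=x^{(j)}-L^{-1}J'(x^{(j)}),\qquad t^{(j)}=t(x^{(j)}).\tag{3.10}$$
Thus $t^{(0)}$ is the quantile design. For a triangular kernel $C(t)$ is a sum over neighbouring pairs of points, and one step costs $O(n)$ arithmetic operations and function evaluations.

**Theorem 3.2.** *There are $c$ and $n_0>c$ such that, for all $n\ge n_0$ and all $j\ge0$, the design $t^{(j)}$ is well defined and*
$$\max_i|t_i^{(j)}-t_i^*|\le(c/n)^{2j+2}.$$
*The estimator $\hat\theta_j$ in (3.1), based on $t^{(j)}$, satisfies*
$$\Phi_n^*\le\Phi(C(t^{(j)}))\le\Phi\big(\operatorname{Var}(\hat\theta_j)^{-1}\big)\le\Phi_n^*+(c/n)^{2k+4+4j}.$$

**Proof of Theorem 3.2.** By (3.9) with $j=1$ and (3.2), there is $c_1$ such that the convex set in (3.7) contains both $x^{(0)}$ and the ball $\|x-x^*\|\le\delta^3$. On this set the map $x\mapsto x-L^{-1}J'(x)$ has Lipschitz constant at most $c\delta^2$, and it fixes $x^*$.

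By (3.9), $\|x^{(0)}-x^*\|\le c\delta^2$. Hence, for large $n$, all later iterates lie in the ball and
$$\|x^{(j)}-x^*\|\le(c\delta^2)^{j+1}.$$
This proves the first claim. By (3.6) it also gives $J(x^{(j)})-J(x^*)\le(c\delta)^{2k+4+4j}$. Finally, $t^{(j)}$ has mesh at most $c\delta$, and $\Phi$ and matrix inversion are Lipschitz near $C$ and $C^{-1}$, respectively. Lemma 3.1 completes the proof. $\Box$

**Remark 3.2.** First-order theory places the quantile design within $o(n^{-2k})$ of $\Phi_n^*$. The case $j=0$ already improves this to $O(n^{-2k-4})$. For fixed $n\ge n_0$, the procedure converges geometrically to the exact optimum.

## 4 A comparison and some examples

Let $\varepsilon$ be a Brownian motion, $a>0$, and $\Phi(X)=\operatorname{tr}X^{-1}$. Then $G=C^{-2}$, $\varphi=f''$, $z_a=f(a)/a-f'(a)$ and $z_b=f'(b)$. Put
$$\nu=f(a)/\sqrt a,\qquad M=C-\nu\nu^T,\qquad B=C(t)-\nu\nu^T.$$
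For a design containing $a$ and $b$ with $B$ non-singular, the estimator in Theorem 3.2 of DKZ is
$$\hat\theta_n^*=C^{-1}\Big\{MB^{-1}\sum_{i=1}^N\frac{f(t_i)-f(t_{i-1})}{h_i}(Y_{t_i}-Y_{t_{i-1}})+\frac{f(a)}aY_a\Big\}.$$
Let $V_n$ be the infimum of $\operatorname{tr}\operatorname{Var}(\hat\theta_n^*)$ over these designs.

**Theorem 4.1.** *If Assumption 3.1 holds and $M$ is non-singular, then*
$$V_n=\Phi_n^*+\tau\delta^4+O(\delta^6),$$
*where*
$$\tau=(1+\nu^TM^{-1}\nu)\,|C^{-1}D_0C^{-1}\nu|^2,\qquad D_0=\frac1{12}\int_a^b\frac{f''f''^T}{p^2}.$$
*In particular, $\tau>0$ if $f(a)\neq0$ and $f_1'',\dots,f_m''$ are linearly independent.*

**Proof of Theorem 4.1.** Put $y=C^{-1}\nu$, so that $C^{-1}M=I-y\nu^T$. Independence of the increments gives
$$\operatorname{Var}(\hat\theta_n^*)=(I-y\nu^T)B^{-1}(I-\nu y^T)+yy^T.$$
Completing the square in $y$, with $y_t=C(t)^{-1}\nu$, we get
$$\operatorname{Var}(\hat\theta_n^*)=C(t)^{-1}+(1+\nu^TB^{-1}\nu)(y-y_t)(y-y_t)^T.\tag{4.1}$$
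The trace equals $\Psi(C(t))$, where
$$\Psi(X)=\operatorname{tr}\{C^{-1}M(X-\nu\nu^T)^{-1}MC^{-1}\}+|y|^2$$
for $X>\nu\nu^T$, and $\Psi=\infty$ otherwise. This criterion satisfies Assumption 3.1 with the same $G=C^{-2}$, so it has the same quantile design. Its optimal design contains both endpoints by Theorem 3.1. Applying Theorem 3.2 to both criteria gives
$$V_n-\Phi_n^*=(\Psi-\Phi)(C(t^{(0)}))+O(\delta^6).$$
By (A.4) below and the midpoint rule, $D(t^{(0)})=\delta^2D_0+O(\delta^4)$. Substitution in (4.1) proves the claim. $\Box$

Hence, if $\tau>0$ and $n$ is large, the pair $(\hat\theta_0,t^{(0)})$, which needs no optimization, is strictly better than the estimator of DKZ with its best design.

**Example 4.1.** For $f(s)=s^2-1/2$ on $[1,2]$ we obtain $\tau\approx3.38\cdot10^{-6}$. For $n=5$ this predicts an efficiency difference $C\tau\delta^4\approx1.3\cdot10^{-7}$. DKZ report the efficiencies $0.99782609$ and $0.99782596$.

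**Example 4.2.** For $f(s)=(s,s^2,s^3)^T$ on $[1,2]$,
$$p(s)\propto(16885s^2-37748s+21109)^{1/3}.$$
The interior points of the five-point quantile design are $1.47$, $1.68$ and $1.85$. To two decimals they agree with the numerically optimal points $1.466$, $1.680$, $1.852$ in Table 2 of DKZ. The points found there for $\hat\theta_n^*$ are $1.444$, $1.668$, $1.846$.

## 5 A degenerate model

A single zero of $\varphi$ can destroy uniqueness.

**Theorem 5.1.** *For Brownian errors on $[1,3]$ and $f(s)=(s-2)^3$, the variance-minimizing design is not unique for any sufficiently large odd $n$.*

**Proof.** Here $z_a=-4$ and $z_b=3$. The proof of Lemma 3.2(a) only needs that $\varphi$ does not vanish on an interval, and the endpoint argument in (b) only needs $z_a,z_b\ne0$. So optimal designs contain both endpoints for large $n$. Their information $1+\sum\{f(t_i)-f(t_{i-1})\}^2/h_i$ is invariant under reflection about $2$.

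A unique optimal design with odd $n$ would therefore contain consecutive points $2-d,2,2+d$. If the middle point moves to $2+y$, the two adjacent terms sum to $2d^5+2d^3y^2-2dy^4$. This exceeds $2d^5$ for small $y\ne0$, a contradiction. $\Box$

## A Appendix: Technical details

### A.1 Auxiliary facts

If $R$ is a piecewise smooth kernel, splitting the integral at the diagonal gives
$$(Ru)'(s)=\{R(s,s-)-R(s,s+)\}u(s)+\int\partial_1R(s,s')u(s')\,ds'.\tag{A.1}$$
Hence $R$ maps $H^j$ boundedly into $H^{j+1}$. Splitting at both arguments shows that compositions of piecewise smooth kernels are piecewise smooth.

By scaling, $\Pi$ is bounded on $L^1$, $L^2$ and $L^\infty$, uniformly in the design. Subtracting a Taylor polynomial gives
$$\sup_{I_i}|(\Pi F)^{(l)}|\le c\,h_i^{k-l}\sup_{I_i}|F^{(k)}|,\qquad0\le l\le k.\tag{A.2}$$
On $I_i$ the function $\Pi(s^k/k!)$ is a multiple of the Legendre polynomial of degree $k$. Its endpoint values are $(\pm h_i)^kk!/(2k)!$, and its squared $L^2$-norm is $h_i^{2k+1}(k!)^2/\{(2k)!(2k+1)!\}$.

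### A.2 Proof of Lemma 2.1

Computing the covariances of increments of $\varepsilon^{(k-1)}$ gives
$$\Gamma=\begin{pmatrix}\Gamma_0&\gamma^*\\ \gamma&I+S\end{pmatrix}.$$
Here $\gamma$ is a row of smooth functions, and the kernel of $S$ is $\partial_1^k\partial_2^kK$ off the diagonal. This holds first for step functions and then defines $Y[e]$ for all $e$ by continuity.

The operator $\Gamma-I$ is compact. If $\Gamma e=0$, then $e_1=-Se_1-\gamma e_0$ is smooth by (A.1). Integration by parts and Assumption 2.1 then give $e=0$. Thus $\Gamma$ is boundedly invertible.

With $S_1=S-\gamma\Gamma_0^{-1}\gamma^*$, block inversion gives $I+W=(I+S_1)^{-1}$ and $\ell=-(I+W)\gamma\Gamma_0^{-1}$. For every $j\ge1$,
$$W=\sum_{l=1}^{2j}(-S_1)^l+S_1^jWS_1^j.$$
Since $S_1^j$ maps $L^2$ boundedly into $H^j\subset C^{j-1,1/2}$, the map $s\mapsto S_1^j(s,\cdot)\in L^2$ is $C^{j-1}$. The last term therefore has the $C^{j-1}$ kernel $\langle S_1^j(s,\cdot),WS_1^j(s',\cdot)\rangle$. As $j$ is arbitrary, $W$ is piecewise smooth, and $\ell$ is smooth. Symmetry makes $W$ continuous across the diagonal. $\Box$

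### A.3 Proof of Lemma 2.2

(a) We have $(\rho,u)\perp\mathcal E_t$ and $e^*-\Gamma^{-1}(\rho,u)\in\mathcal E_t$. These are the normal equations of the maximization problem. Its value is $\beta^T\langle e^*-e_t,\Gamma(e^*-e_t)^T\rangle\beta=\beta^TD(t)\beta$.

(b) By polarization we may take $m=1$. Then
$$C(t)=\max_\lambda\Big\{2\sum_{i,j}\lambda_{ij}f^{(j)}(t_i)-\operatorname{Var}\sum_{i,j}\lambda_{ij}\varepsilon_{t_i}^{(j)}\Big\}.$$
The maximizer consists of the weights of $Y[e_t]$, and we may differentiate in $t_i$ with these weights held fixed. Put $P(s)=\operatorname{Cov}(Y_s,Y[e_t])$. By symmetry of $K$, the derivative of the variance is
$$\sum_j\lambda_{ij}\{P^{(j+1)}(t_i-)+P^{(j+1)}(t_i+)\}.$$
The function $r=f-P$ is smooth on each closed cell and satisfies $\iota r=(\rho,u)$. Its derivatives of order less than $k$ vanish at $t_i$. Therefore
$$\partial C(t)/\partial t_i=\lambda_{i,k-1}\{u(t_i-)+u(t_i+)\}.$$
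By (2.1), $g^t$ jumps by $-\lambda_{i,k-1}$ at $t_i$. Since $\psi$ is continuous, (2.2) gives $\lambda_{i,k-1}=u(t_i+)-u(t_i-)$, which proves (b).

(c) Here $\mathcal E_t$ is the product of $\mathbb R^k$ and the piecewise polynomials of degree less than $k$. Hence $\rho=0$, $\Pi u=u$ and $\Pi g^t=0$. The formulas follow from (2.2), part (a) and Lemma 2.1. $\Box$

### A.4 Proof of Lemma 3.1

Put $(\Theta F)(s)=\int_{t_{i-1}}^sF$ for $s\in I_i$. If $F=\Pi F$, then $\Theta F$ is a primitive of $F$ on $[a,b]$ which vanishes at all design points. Since $W$ is continuous, integration by parts in both variables gives
$$\Pi W\Pi=\Pi\Theta^*V\Theta\Pi.\tag{A.3}$$
Here $V$ does not depend on the design. It is the sum of multiplication by a smooth function and an integral operator with piecewise smooth kernel. Consequently $\Pi W\Pi$ has norm at most $ch^2$ on $L^2$ and on $L^\infty$.

Now $u_j=\sum_{l\le j}(-\Pi W\Pi)^l\Pi g$, and for small $h$ the full series equals $u$. By (A.2), $\Pi g=O(h^k)$. Lemma 2.2(c) gives $D(t)=O(h^{2k})$ and
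$$\|e^{(j)}-e_t\|\le(ch)^{k+2+2j}.$$
Thus $C_j=\langle e^{(j)},\iota f^T\rangle$ is close to $C$, and $\hat\theta_j$ is well defined and unbiased. By the Gauss–Markov theorem, $\operatorname{Var}(\hat\theta_j)-C(t)^{-1}$ is the covariance matrix of $Y[C_j^{-1}e^{(j)}-C(t)^{-1}e_t]$. The element in brackets has norm at most $c\|e^{(j)}-e_t\|$. $\Box$

### A.5 Proof of Lemma 3.2

(a) If $\iota r\perp\mathcal E_t$, then $\sup|r^{(j)}|\le ch^{1/2}\|r^{(k)}\|_2$ for $j<k$. One integration by parts gives $|\langle e^*,\iota r\rangle|\le ch^{1/2}\|\iota r\|$. By Lemma 2.2(a), $D(t)=O(h)$ and $\|(\rho,u)\|=O(h^{1/2})$.

Conversely, fix $d>0$. There are finitely many open intervals such that every design with $h\ge d$ misses one of them. In each choose a smooth compactly supported $r$ with $|\int\varphi r|_G>0$. For the missed interval, $\iota r\perp\mathcal E_t$ and $\langle e^*,\iota r\rangle=(-1)^k\int\varphi r$. Lemma 2.2(a) gives
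$$\operatorname{tr}(GD(t))\ge\Big|\int\varphi r\Big|_G^2\Big/\langle\iota r,\Gamma^{-1}\iota r\rangle,$$
which is bounded below by a positive constant depending only on $d$.

(b) *Endpoints.* By the proof of (a), $\psi=g+O(h^{1/2})$ uniformly and $w^t=w+O(h^{1/2})$. On every cell $u$ is orthogonal to the polynomials of degree less than $k$. Hence $u=\Pi\psi=O(h^{1/2})$ there, by (2.2).

Suppose that $t_0>a$. By (2.1), $g^t(s)=\sum_{l<k}w^t_{k-1-l}(a-s)^l/l!$ on $[a,t_0)$. So $u(t_0-)=-z_a+O(h^{1/2})$, whereas $u(t_0+)=O(h^{1/2})$. This contradicts $A$-stationarity if $\eta_1$ is small. If $t_N<b$, then $g^t=0$ on $(t_N,b]$, and $u(t_N+)=z_b+O(h^{1/2})$ gives the same contradiction. Thus $t_0=a$, $t_N=b$ and $\rho=0$.

*Cell lengths.* Put $\chi(s)=\varphi(s)-\int\partial_1^kW(s,s')u(s')\,ds'$. Then $\chi=\varphi+O(h^{1/2})$. By (A.1), $\chi$ is Lipschitz on $[a,b]$ with a constant independent of the design. Since $W$ is continuous, repeated use of (A.1) gives on each cell
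$$\psi^{(k)}=\chi+\sum_{l\le k-2}q_lu^{(l)},$$
with fixed smooth functions $q_l$.

By (A.2), the finite number $m_i=\sup_{I_i}|\psi^{(k)}|$ satisfies $m_i\le c+ch_i^2m_i$. So $m_i\le c$ for small $h$. It follows that $\psi^{(k)}=\chi(s)+O(h_i)$ on $I_i$, for either endpoint $s$ of $I_i$. By Section A.1, $A$-stationarity at $t_i$ now reads
$$h_i^{2k}\{|\chi(t_i)|_A^2+O(h_i)\}=h_{i+1}^{2k}\{|\chi(t_i)|_A^2+O(h_{i+1})\}.$$
For small $\eta_1$ the function $|\chi|_A^2$ is bounded away from zero. Therefore
$$|\log(h_{i+1}/h_i)|\le c(h_i+h_{i+1}).$$
Summation yields $\max h_i/\min h_i\le e^{2c(b-a)}$.

(c) Take a minimizing sequence along which the designs converge and the information matrices converge to some $C_\infty$. Let $t^\infty$ consist of the distinct limit points. The $H^k$-functions vanishing near $t^\infty$ are dense in $\iota^{-1}(\mathcal E_{t^\infty}^\perp)$, and each of them is eventually admissible in Lemma 2.2(a) along the sequence. Hence $C_\infty\le C(t^\infty)$. By monotonicity and lower semicontinuity, the criterion at $t^\infty$ is at most the infimum. If $t^\infty$ has fewer than $n$ points, adding points does not increase the criterion. $\Box$

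### A.6 Proof of Lemma 3.3

Use the coordinates $s_i(\xi)=(t_{i-1}+t_i)/2+\xi h_i$ on $\Omega=\{1,\dots,N\}\times[-\frac12,\frac12]$, with the uniform probability measure. The Jacobian is $\omega=h_i/\delta$. In these coordinates $\Pi$ does not depend on $x$. Moreover, $\Theta=\delta\omega\Theta_0$ and $\Theta^*=\delta\omega\Theta_0^*$, where $\Theta_0$ is integration from $-\frac12$ to $\xi$. Taylor's formula gives
$$\Pi g=h_i^kU(t_{i-1},t_i,\xi),$$
where $U$ is smooth, $U(s,s,\xi)=\varphi(s)\Pi(\xi^k/k!)$ and $U(s,s',\xi)=(-1)^kU(s',s,-\xi)$.

Call a family $Z(x)$ of operators on functions on $\Omega$ *tame* if, uniformly in $N$ and $x\in\mathcal X_\Lambda$:

- $Z$ is bounded on $L^1$, $L^2$ and $L^\infty$;
- $Z'[v]$ maps $L^\infty\to L^2$ and $L^2\to L^1$ with norm at most $c\|v\|$;
- $Z''[v,v]$ maps $L^\infty\to L^1$ with norm at most $c\|v\|^2$.

By the product rule, products of tame families are tame. Differentiating the inverse shows that $(I+\delta^2Z)^{-1}$ is tame for small $\delta$. Also $\int_\Omega Z1=O_2(1)$.

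Multiplication by a smooth function of $(x_{i-1},x_i,\Delta x_i/\delta,\xi)$ is tame. Indeed, its derivatives of orders $l=1,2$ are bounded by $c(\|v\|+|\Delta v_i|/\delta)^l$, and $\Delta v_i/\delta$ has $L^2(\Omega)$-norm $\|v\|$. This covers $\omega$, the components of $U$, and smooth functions of $s_i(\xi)$.

The operator $V$ in (A.3) is tame as well. The order of $s_i(\xi)$ and $s_{i'}(\xi')$ does not depend on $x$, so only a smooth branch of its kernel is ever differentiated. By (3.2), the $l$-th derivative of this branch is bounded by $c\|v\|^l$.

Hence $\Pi W\Pi=\delta^2Z$ with $Z$ tame, and
$$u=\Pi g-\delta^2Z(I+\delta^2Z)^{-1}\Pi g.$$
Since $D=\int_\Omega(\Pi g)u^T\omega$, we obtain $D=O_2(\delta^{2k})$ and
$$D=\sum_ih_i^{2k+1}d(t_{i-1},t_i)+O_2(\delta^{2k+2}),\qquad d=\int_{-1/2}^{1/2}UU^T\,d\xi.\tag{A.4}$$
The function $d$ is smooth and symmetric in its two arguments. Thus
$$h_i^{2k+1}\operatorname{tr}\{Gd(t_{i-1},t_i)\}=(\Delta x_i)^{2k+1}F(x_{i-1},x_i)$$
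for a smooth symmetric $F$. By Section A.1 and $T'=1/p(T)$, we have $F(y,y)=\kappa$ for all $y$. Together with symmetry, this forces the gradient of $F$ to vanish on the diagonal. Hence $F(y,y')=\kappa+(y'-y)^2F_1(y,y')$ with smooth $F_1$. Finally,
$$\sum_i(\Delta x_i)^{2k+3}F_1(x_{i-1},x_i)=\delta^{2k+2}\int_\Omega(\Delta x_i/\delta)^{2k+3}F_1=O_2(\delta^{2k+2}).\qquad\Box$$

### A.7 Proof of Lemma 3.4

Keep the coordinates of Section A.6 and put $y_i=(i-\frac12)\delta$. Call a family $F$ of functions on $\Omega$ *regular* if it has a complete uniform asymptotic expansion
$$F(i,\xi)\sim\sum_{l\ge0}\delta^lF_l(y_i,\xi),\qquad F_l\text{ smooth},\quad F_l(y,-\xi)=(-1)^lF_l(y,\xi).$$
At $x=x^{[j]}$, both $s_i(\xi)$ and $\omega$ are smooth functions of $(y_i,\xi,\delta)$ which are invariant under $(\xi,\delta)\mapsto(-\xi,-\delta)$. So $g$ and $\omega$ are regular. Products preserve regularity. So does $\Pi$, which commutes with reflection in $\xi$.

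We show that $W$ preserves regularity. Consider the integral over $s'<s$; the other part is treated in the same way. Use the corresponding smooth branch of $W$. The integrand, including the Jacobian, has an expansion $\sum\delta^lZ_l(y_i,\xi,y_{i'},\xi')$, where $Z_l$ has parity $(-1)^l$ in $(\xi,\xi')$. The term of index $l$ contributes $\delta^l$ times
$$\delta\sum_{i'\le i}{}'\int Z_l(y_i,\xi,y_{i'},\xi')\,d\xi'+\frac\delta2\int\operatorname{sgn}(\xi-\xi')Z_l(y_i,\xi,y_i,\xi')\,d\xi',$$
where the prime halves the summand $i'=i$.

The first part is the average of the midpoint rules on $[0,y_i-\delta/2]$ and $[0,y_i+\delta/2]$. By the Euler–Maclaurin formula it expands in even powers of $\delta$, with smooth coefficients of parity $(-1)^l$ in $\xi$. The second part is $\delta$ times a smooth function of parity $(-1)^{l+1}$. Both have the required form.

By (A.3), the $l$-th term of $u=\sum_l(-\Pi W\Pi)^l\Pi g$ is bounded by $c(c\delta^2)^l$. Hence $u$ is regular. In $D=\int_\Omega gu^T\omega$, integration over $\xi$ removes the odd powers, and the remaining sums are midpoint rules on $[0,1]$. Therefore $D$, $J$ and $A=G(C-D)$ expand in even powers of $\delta$.

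If $F_l$ are the coefficients of $u$, then
$$u(t_i\mp)\sim\sum_l(\pm\delta)^lF_l\big(y\mp\tfrac\delta2,\tfrac12\big),\qquad y=i\delta.$$
For fixed $y$, these two expansions are interchanged by $\delta\mapsto-\delta$. By Lemma 2.2(b),
$$\partial_iJ=T'(x_i)\{|u(t_i-)|_A^2-|u(t_i+)|_A^2\}.$$
The expansions of $T'(x_i)$ and $A$ are even in $\delta$, so only odd powers occur. $\Box$
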